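# A short proof of global convergence for a piecewise linear interior point method for MCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellavia and Morini proved a global convergence theorem for an interior point method that backtracks along a piecewise linear path. We give a short, self-contained proof of a stronger statement. For a continuously differentiable problem, with their conditions on the centering parameter, any accumulation point with invertible Jacobian is a solution and is the limit of the whole sequence. No Lipschitz condition and no boundedness assumption are needed. We exclude one degenerate choice of parameters, $\tau_1\gamma_k\to1$, which their proof tacitly excludes too, and we show that their theorem fails for it. The same argument gives their result on singular accumulation points when the centering conditions do not force the steplengths to zero.

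*MSC:* 65K05; 65H10; 90C33

*Keywords:* Mixed complementarity problems; Interior point methods; Backtracking; Global convergence

## 1. Introduction

Let $F:\mathbb R^{m+2n}\to\mathbb R^{m+n}$ be continuous, with $n\ge1$. The mixed complementarity problem (MCP) asks for a point $x=(v,s,z)\in\mathbb R^m\times\mathbb R^n_+\times\mathbb R^n_+$ such that

$$H(x)=\begin{pmatrix}F(v,s,z)\\ SZe\end{pmatrix}=0, \tag{1.1}$$

where $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$.

A standard linesearch framework for such systems is due to El-Bakry et al. [8]. It shortens a perturbed Newton step until an Armijo condition and two centering conditions hold. Its convergence theory was extended to inexact steps in [1], to weaker hypotheses in [6] and to manifolds in [10]. However, methods confined to the Newton direction can stall away from any solution [5,11]. For this reason Bellavia and Morini [2] proposed the Piecewise Linear Interior Point (PLIP) method, whose search path starts along a second descent direction.

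The main convergence theorem for this method is [3, Theorem 4.2]. Its proof passes through five lemmas and an auxiliary theorem, which bound from below an angle, the length of a segment of the path, and the steplengths allowed by the centering conditions. It then invokes Zoutendijk's theorem and a theorem on inexact Newton methods. We know of no other proof.

In this paper we avoid estimating the admissible steplengths and look only at the last rejected trial point. If the iterates stalled, that point would violate a centering condition which the accepted point satisfies. The mean value theorem would then give an active centering function that does not increase along the search direction. The Newton equation shows that every active centering function does increase.

The resulting proof consists of two short lemmas and two steps, and uses only calculus. It dispenses with the Lipschitz assumption and the Jacobian bound of [3]. It also yields [3, Theorem 4.4] on singular accumulation points. The local rate of convergence is not considered here.

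One condition not printed in [3] is required: the product $\tau_1\gamma_k$ of two parameters defined below must not tend to one. This is automatic if $\gamma_k$ is nonincreasing. The proof in [3] needs such a condition as well, since its steplength bound is proportional to $1-\tau_1\gamma_k$. Section 5 shows that the theorem is false without it.

Several ingredients are classical. Examining the last rejected step is the usual way to analyze the Armijo rule [4, Section 1.2]. Bounding a step by the decrease in $\|H\|$, so as to trap the iterates near a regular point, is an idea of Eisenstat and Walker [7, Section 3]. The derivatives of the centering functions are the first order terms of expansions used in [8,3]. For monotone problems, Kojima et al. [9] already proved convergence of infeasible interior point methods with merely continuously differentiable data. Our contribution is the way these ideas are combined for the PLIP path.

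### 1.1. Notations

The norm is Euclidean, and $N_\delta(x)$ is the closed ball with center $x$ and radius $\delta$. The subscript $k$ refers to the iterate $x_k$, as in $H_k=H(x_k)$, and the subscript $i$ to a component. A step is partitioned as $u=(u_v,u_s,u_z)$. We put $e_0=(0,e)\in\mathbb R^{m+2n}$.

## 2. Backgrounds

Let $s_0,z_0>0$. At the $k$th iteration, the Newton step $p_k$ solves

$$H_k'p_k=-H_k+\mu_ke_0,\qquad \mu_k=\sigma_ks_k^Tz_k/n,\quad \sigma_k\in(0,1). \tag{2.1}$$

The last $n$ equations of this system define the affine space

$$P_k=\{u:\ Z_ku_s+S_ku_z=\mu_ke-S_kZ_ke\}. \tag{2.2}$$

The merit function and its predicted decrease are

$$\psi(x)=\|H(x)\|^2,\qquad \pi_k(u)=-\nabla\psi_k^Tu=-2H_k^TH_k'u.$$

With $\tau_1=n\min_i(S_0z_0)_i/s_0^Tz_0\in(0,1]$ and $\tau_2=s_0^Tz_0/\|F_0\|$, the centering functions are

$$c_0(x;\gamma)=s^Tz-\tau_2\gamma\|F(x)\|,\qquad c_i(x;\gamma)=s_iz_i-\tau_1\gamma\,s^Tz/n,\quad i=1,\dots,n.$$

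Fix $\alpha\in(0,1/2)$ and $\hat\gamma>0$, and let $\gamma_k\in[\hat\gamma,1)$. A trial point $x=x_k+u$ is *acceptable* if $s,z>0$ and

$$\psi(x)\le\psi_k-\alpha\pi_k(u), \tag{2.3}$$

$$c_i(x;\gamma_k)\ge0,\qquad i=0,\dots,n. \tag{2.4}$$

These are conditions (2.11)–(2.13) of [3]. The proofs below are unchanged if the sign test $s,z>0$ is omitted.

## 3. The PLIP method

The second direction used by the method is a solution $d_k$ of

$$\max\{\pi_k(u):\ u\in P_k,\ \|u\|\le\|p_k\|\}. \tag{3.1}$$

If $\pi_k$ is constant on $P_k$, the solution of least norm is taken. The following facts go back to [2,3,8].

**Lemma 3.1.** *We have $\|H_k'p_k\|\le2\|H_k\|$ and*

$$\pi_k(d_k)\ge\pi_k(p_k)\ge2(1-\sigma_k)\psi_k. \tag{3.2}$$

*Moreover, for every $\gamma>0$,*

$$\begin{aligned}\nabla c_i(x_k;\gamma)^Td_k&=-c_i(x_k;\gamma)+(1-\tau_1\gamma)\mu_k, && i=1,\dots,n,\\ \nabla c_0(x_k;\gamma)^Td_k&\ge-c_0(x_k;\gamma)+n\mu_k, && \text{if }F_k\ne0.\end{aligned} \tag{3.3}$$

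**Proof.** Since $s_k^Tz_k\le\sqrt n\|H_k\|$, we have $\|\mu_ke_0\|\le\sigma_k\|H_k\|$. With (2.1), this gives the bounds on $\|H_k'p_k\|$ and $\pi_k(p_k)$. Also, $\pi_k(d_k)\ge\pi_k(p_k)$ because $p_k$ is feasible in (3.1).

By (2.2), the derivative of $s_iz_i$ along $d_k$ is $\mu_k-s_iz_i$. This gives the first line of (3.3). Next, $H_k'(d_k-p_k)=(F_k+F_k'd_k,\,0)$, so

$$2F_k^T(F_k+F_k'd_k)=\pi_k(p_k)-\pi_k(d_k)\le0. \tag{3.4}$$

Hence the derivative of $\|F\|$ along $d_k$ is at most $-\|F_k\|$, which gives the second line. □

Fix $\chi\in(0,1)$ and $\hat\beta\in(0,1]$.

**Algorithm** ($k$th iteration).

1. Compute $p_k$ and $d_k$.
2. Choose $\beta_k\in[\hat\beta,1]$ and set
$$t_k=\min\left\{\frac{\pi_k(d_k)}{2\|H_k'd_k\|^2},\ \beta_k\frac{\|p_k\|}{\|d_k\|}\right\}.$$
3. Form the polygonal path with successive vertices $0,\ t_kd_k,\ \beta_kp_k,\ p_k$. Let $l_k$ be its length and $\zeta_k(\lambda)$ its point at arclength $\lambda l_k$ from $0$.
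4. Choose $\lambda_k^0\in[\hat\beta\,t_k\|d_k\|/l_k,\ 1]$.
5. Let $\lambda_k$ be the first of $\lambda_k^0,\chi\lambda_k^0,\chi^2\lambda_k^0,\dots$ for which $x_k+\zeta_k(\lambda_k)$ is acceptable. Set $\Delta x_k=\zeta_k(\lambda_k)$ and $x_{k+1}=x_k+\Delta x_k$.

The algorithm of [3] is a special case. There, $\lambda_k^0$ either equals $t_k\|d_k\|/l_k$ or is at least $\beta_k$. Also, $\beta_k$ is the larger of a threshold in $[\hat\beta,1]$ and the number given by [3, (3.9)]. With $r_k=F_k+F_k'd_k$, that number is $-2F_k^Tr_k/(\|r_k\|^2-2F_k^Tr_k)$, which lies in $[0,1)$ by (3.4). If $r_k=0$, then $d_k=p_k$ and the path does not depend on $\beta_k$.

## 4. Convergence results

As in [3], we suppose that the method does not break down. That is, it generates an infinite sequence, with $H_k\neq0$ and $H_k'$ invertible for each $k$. For $\varepsilon\ge0$ and a fixed $r>0$, let

$$\Omega(\varepsilon)=\{x:\ \varepsilon\le\|H(x)\|\le\|H_0\|,\ \ c_i(x;\hat\gamma)\ge0\text{ for }i=0,\dots,n\},\qquad L=\bigcup_kN_r(x_k).$$

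By (2.3) and (3.2), $\psi_k$ decreases. So every accumulation point $\bar x$ lies in the closed set $\Omega(0)$, and $\psi_k\downarrow\psi(\bar x)$. If $\bar s^T\bar z=0$, the inequalities defining $\Omega(0)$ force $H(\bar x)=0$. Therefore

$$H(\bar x)\ne0\quad\Longrightarrow\quad \bar s_i\bar z_i\ge\tau_1\hat\gamma\,\bar s^T\bar z/n>0,\qquad i=1,\dots,n. \tag{4.1}$$

We use the following assumptions:

- **(A1)** $H$ is continuously differentiable on a neighborhood of $\Omega(0)$;
- **(B1)** $\sigma_k\le\bar\sigma$ for some $\bar\sigma<1$;
- **(B2)** if $\|H_k\|\nrightarrow0$, then $\inf_k\sigma_k>0$;
- **(B3)** $\liminf_k\tau_1\gamma_k<1$.

The first three are hypotheses of [3, Theorem 4.2]. The last fails only if $\tau_1=1$ and $\gamma_k\to1$. Assumptions (A2) and (A3) of [3], Lipschitz continuity of $F'$ and boundedness of $H'$, are not used.

The next lemma shows that, as long as $d_k$ is a uniform descent direction, only the centering conditions can stop the method.

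**Lemma 4.1.** *Assume* (A1) *and* (B1). *Suppose that along a subsequence $x_k\to\bar x$, with $H(\bar x)\ne0$, and that*

$$\pi_k(d_k)\ge\kappa\|d_k\| \tag{4.2}$$

*for some $\kappa>0$. Then $\Delta x_k\to0$ along this subsequence. For all its large indices, $\Delta x_k$ is a positive multiple of $d_k$, and the point*

$$y_k=x_k+\Delta x_k/\chi=x_k+\zeta_k(\lambda_k/\chi)$$

*violates* (2.4).

**Proof.** All indices belong to the subsequence. By (4.2), (3.2) and $\|d_k\|\le\|p_k\|$,

$$\pi_k(t_kd_k)\ge\min\left\{\frac{\kappa^2}{2\|H_k'\|^2},\ \hat\beta\pi_k(p_k)\right\},\qquad \pi_k(p_k)\ge2(1-\bar\sigma)\psi(\bar x).$$

Thus, for some $\omega>0$ independent of $k$, we have $\pi_k\ge\omega$ at the three nonzero vertices of the path. By linearity, the same holds on its last two segments.

On the other hand, $\alpha\pi_k(\Delta x_k)\le\psi_k-\psi_{k+1}\to0$. So eventually $\Delta x_k$ lies on the first segment:

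$$\Delta x_k=\rho_kt_kd_k,\qquad 0<\rho_k\le\pi_k(\Delta x_k)/\omega\to0.$$

By (4.2), $\|\Delta x_k\|\le\pi_k(\Delta x_k)/\kappa\to0$.

Once $\rho_k<\hat\beta$, we have $\lambda_k<\lambda_k^0$, so $\lambda_k/\chi$ was tried and rejected. Once $\rho_k<\chi$, the rejected step is $u_k=\Delta x_k/\chi$. Since $\nabla\psi$ is continuous near $\bar x$,

$$\psi(y_k)-\psi_k+\alpha\pi_k(u_k)=-(1-\alpha)\pi_k(u_k)+o(\|u_k\|),$$

and this is eventually negative by (4.2). Hence $y_k$ satisfies (2.3). By (4.1), its $s$ and $z$ components eventually have the same signs as those of $x_k$. So it was rejected because of (2.4). □

We can now prove the main result.

**Theorem 4.1.** *Assume* (A1) *and* (B1)–(B3). *If $x^*$ is an accumulation point of $\{x_k\}$ and $H'(x^*)$ is invertible, then $x_k\to x^*$ and $H(x^*)=0$.*

**Proof.** *Step 1: the sequence converges.* Choose $\delta,M>0$ such that $\|H'(x)^{-1}\|\le M$ on $N_\delta(x^*)$, and let $x_k\in N_\delta(x^*)$. Lemma 3.1 gives $\|d_k\|\le\|p_k\|\le2M\|H_k\|$. By (3.2), both $u=p_k$ and $u=d_k$ then satisfy

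$$\pi_k(u)\ge\frac{1-\bar\sigma}{M}\,\|H_k\|\,\|u\|. \tag{4.3}$$

The solutions of (4.3) form a convex cone, so $\Delta x_k$ is one of them. Moreover,

$$\alpha\pi_k(\Delta x_k)\le\psi_k-\psi_{k+1}\le2\|H_k\|\,(\|H_k\|-\|H_{k+1}\|).$$

It follows that $\|\Delta x_k\|\le C(\|H_k\|-\|H_{k+1}\|)$, where $C=2M/(\alpha(1-\bar\sigma))$. Put

$$V_k=\|x_k-x^*\|+C(\|H_k\|-\|H(x^*)\|)\ \ge\ \|x_k-x^*\|.$$

We have shown that $V_k\le\delta$ implies $V_{k+1}\le V_k$. Since $\liminf_kV_k=0$, we obtain $V_k\to0$, and hence $x_k\to x^*$.

*Step 2: the limit is a solution.* Suppose that $H(x^*)\ne0$. Then (4.3) gives (4.2) for all large $k$, so Lemma 4.1 applies. The directions $d_k$ are bounded. By (B2), (B3) and (4.1), we can pass to a subsequence along which

$$d_k\to d,\qquad \mu_k\to\mu>0,\qquad \gamma_k\to\gamma\ \text{ with }\ \tau_1\gamma<1,$$

and along which, for one fixed index $i$,

$$c_i(y_k;\gamma_k)<0\le c_i(x_{k+1};\gamma_k). \tag{4.4}$$

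Both $y_k$ and $x_{k+1}$ tend to $x^*$, so $c_i(x^*;\gamma)=0$. If $i=0$, this and (4.1) imply $F(x^*)\ne0$. In every case, therefore, $c_i$ is continuously differentiable near $(x^*,\gamma)$.

The vector $y_k-x_{k+1}$ is a positive multiple of $d_k$. Applying the mean value theorem to (4.4) and passing to the limit, we get

$$\nabla c_i(x^*;\gamma)^Td\le0.$$

But passing to the limit in (3.3) gives

$$\nabla c_i(x^*;\gamma)^Td\ge(1-\tau_1\gamma)\mu>0,$$

a contradiction. □

The theorem of Bellavia and Morini follows at once.

**Corollary 4.1** ([3, Theorem 4.2]). *Assume* (A1) *and* (B1)–(B3). *If $\{x_k\}$ is bounded and $H'$ is invertible on $L\cap\Omega(\varepsilon)$ for every $\varepsilon>0$, then $\|H_k\|\to0$. If $H'$ is invertible at some accumulation point $x^*$, then $x_k\to x^*$.*

**Proof.** If $\|H_k\|\downarrow\varepsilon>0$, then there is an accumulation point, and it lies in $L\cap\Omega(\varepsilon)$. By Theorem 4.1 it is a zero of $H$, which is impossible. The second claim is part of Theorem 4.1. □

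We end this section with accumulation points at which $H'$ may be singular. For $s>0$, let

$$W(x)=\begin{pmatrix}I_m&0\\0&I_n\\0&-S^{-1}Z\end{pmatrix},\qquad J(x)=F'(x)W(x).$$

The last $n$ rows of $H'W$ vanish, so $W^T\nabla\psi=2J^TF$. Also, $P_k=q_k+\operatorname{range}W_k$, where $q_k=(0,0,\mu_kS_k^{-1}e-z_k)$.

**Theorem 4.2** ([3, Theorem 4.4]). *Assume* (A1) *and* (B1). *Suppose there is $\hat\lambda\in(0,1]$ such that $x_k+\zeta_k(\lambda)$ satisfies* (2.4) *for all $k$ and all $\lambda\in(0,\hat\lambda]$. Then every accumulation point $\tilde x$ with $\tilde s>0$ satisfies $W(\tilde x)^T\nabla\psi(\tilde x)=0$, that is, $F(\tilde x)\in\operatorname{Ker}J(\tilde x)^T$.*

**Proof.** Suppose not, so that $H(\tilde x)\ne0$, and work along a subsequence converging to $\tilde x$. For large $k$ there are unit vectors $w_k\in\operatorname{range}W_k$ with $\pi_k(w_k)\ge a$, for a constant $a>0$. Since $\tilde s>0$, there is a constant $b$ with $a\|q_k\|+|\pi_k(q_k)|\le b$.

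If $\|p_k\|\ge\|q_k\|$, then $q_k+(\|p_k\|-\|q_k\|)w_k$ is feasible in (3.1), and so

$$\pi_k(d_k)\ge a\|p_k\|-b.$$

If $\|p_k\|<\|q_k\|$, this holds because the right-hand side is negative. By (3.2), $\pi_k(d_k)\ge\pi_k(p_k)\ge\eta$, where $\eta=2(1-\bar\sigma)\psi(\tilde x)>0$. Hence $a\|d_k\|\le(1+b/\eta)\pi_k(d_k)$, which is (4.2).

Finally, $l_k\ge\|p_k\|\ge\eta/\|\nabla\psi_k\|$ is bounded away from zero. By Lemma 4.1, (2.4) is violated at $\lambda=\lambda_k/\chi=\|\Delta x_k\|/(\chi l_k)$, which tends to zero. This contradicts the hypothesis. □

## 5. An example

The proofs above do not depend on this section. Its purpose is to show that (B3) cannot be dropped, even under all the assumptions printed in [3]. Here the subscripts 1 and 2 denote components.

**Example.** Let $m=0$, $n=2$, $\chi=\hat\gamma=1/2$ and

$$F(x)=(s_1-z_1-1,\ 4s_2-z_2-15),\qquad x_0=(s_1,s_2,z_1,z_2)=(2,4,2,1).$$

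Then $\tau_1=1$ and $F$ is affine. Since $|\det H'|=|(s_1+z_1)(4s_2+z_2)|$, the Jacobian is invertible on each $\Omega(\varepsilon)$ with $\varepsilon>0$.

Take $\gamma_k=1-\varepsilon_k$, where $\varepsilon_k=0.9^k\varepsilon_0$, and put $g(x)=s_1z_1-s_2z_2$. The conditions $c_1,c_2\ge0$ become

$$|g(x)|\le\varepsilon_k\,s^Tz, \tag{5.1}$$

and (2.2) gives

$$g(x_k+\theta u)=(1-\theta)g(x_k)+\theta^2g(u),\qquad u\in P_k. \tag{5.2}$$

On $P_0$, up to additive constants,

$$\pi_0(u)=2(u_{s_1}-u_{z_1}),\qquad \|u\|^2=\tfrac12(u_{s_1}-u_{z_1})^2+\tfrac1{17}(4u_{s_2}-u_{z_2})^2.$$

At $u=p_0$ the two expressions in parentheses equal $1$ and $0$. Hence $d_0=p_0$. Solving (2.1) gives

$$g(p_0)=\tfrac{225}{289}(1-\sigma_0)^2-\tfrac14,$$

which is above $1/10$ for $\sigma_0=1/4$ and below $-1/10$ for $\sigma_0=3/4$.

By continuity, there is a closed ball $B$ around $x_0$, on which $s,z>0$ and $F\ne0$, with the following properties. For $x_k\in B$ and $\sigma_k=1/4$ or $3/4$, the corresponding bound on $g$ holds on the whole segment $[d_k,p_k]$. Moreover, $\|d_k\|=\|p_k\|$ and $t_k$ is bounded away from zero. We choose $\sigma_k\in\{1/4,3/4\}$ so that $g(x_k)g(d_k)\le0$.

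Let $E_k=\varepsilon_ks_k^Tz_k$. For small $\varepsilon_0$, we prove by induction that

$$x_k\in B,\qquad |g(x_k)|\le\tfrac{10}9E_k,\qquad c_0(x_k;1)\ge0. \tag{5.3}$$

This holds for $k=0$. The constants implied below do not depend on $k$ or $\varepsilon_0$.

Every trial step has the form $\theta u$ with $0<\theta\le1$ and $u\in[d_k,p_k]$. If it satisfies (5.1), then (5.2) gives $\theta=O(\sqrt{\varepsilon_k})$, so it lies on the first segment. By (3.2) and (3.3), so short a step along $d_k$ satisfies (2.3) and keeps $s,z>0$ and $c_0(\cdot\,;1)\ge0$. Thus a trial point is acceptable exactly when it satisfies (5.1).

Such a trial point exists. On the first segment, the trial values of $\theta$ start from a number bounded away from zero and are repeatedly halved. So one of them satisfies $0.2E_k<\theta^2|g(d_k)|\le0.8E_k$. For this value, (5.2) and the choice of $\sigma_k$ give $|g(x_k+\theta d_k)|\le0.92E_k$. The right-hand side of (5.1) is $(1+O(\theta))E_k$, so (5.1) holds.

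Hence $x_{k+1}$ is defined and $\|\Delta x_k\|=O(\sqrt{\varepsilon_k})$. Since $\sum_k\sqrt{\varepsilon_k}=O(\sqrt{\varepsilon_0})$, it lies in $B$. The other two conditions in (5.3) follow at $k+1$ from (5.1) and the preservation of $c_0(\cdot\,;1)\ge0$.

The sequence therefore stays in $B$. All the printed hypotheses of [3, Theorem 4.2] hold, but $\|H_k\|\nrightarrow0$.

## References

[1] S. Bellavia, Inexact interior-point method, J. Optim. Theory Appl. 96 (1998) 109–121.

[2] S. Bellavia, B. Morini, A globalization strategy for interior point methods for mixed complementarity problems, in: High Performance Algorithms and Software for Nonlinear Optimization (Erice, 2001), Kluwer, 2003.

[3] S. Bellavia, B. Morini, Global convergence enhancement of classical linesearch interior point methods for MCPs, J. Comput. Appl. Math. 151 (2003) 171–199.

[4] D.P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, Belmont, MA, 1999.

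[5] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Report OTC 2001/01, Optimization Technology Center, 2001.

[6] C. Durazzi, V. Ruggiero, Global convergence of the Newton interior-point method for nonlinear programming, J. Optim. Theory Appl. 120 (2004) 199–208.

[7] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

[8] A.S. El-Bakry, R.A. Tapia, T. Tsuchiya, Y. Zhang, On the formulation and theory of the Newton interior-point method for nonlinear programming, J. Optim. Theory Appl. 89 (1996) 507–541.

[9] M. Kojima, T. Noma, A. Yoshise, Global convergence in infeasible-interior-point algorithms, Math. Programming 65 (1994) 43–72.

[10] Z. Lai, A. Yoshise, Riemannian interior point methods for constrained optimization on manifolds, arXiv:2203.09762.

[11] A. Wächter, L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, Math. Programming 88 (2000) 565–574.
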